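# A first-moment proof of the regret bound for cycle-based hierarchical optimistic optimization

Claude

*Autonomous unpublished manuscript*

**Keywords:** Network slicing, Online learning, Bandit algorithms, Regret analysis

**Abstract.** Song, de Veciana and Shakkottai introduced CHOOC, a tree-search bandit algorithm that learns network slicing weights from clipped queueing cycles. Their main theorem bounds its regret by $\mathcal O(\tau^{(d+1)/(d+2)}(\log\tau)^{1/(d+2)})+\mathcal O(\log^4\tau)$. We give a short, self-contained proof for the same algorithm. Concentration is applied only to nodes containing the optimal weight. Every suboptimal subtree, stable or not, is handled by taking the expectation of one pathwise inequality. The remainder improves to $\mathcal O(\log^2\tau)$. We also make explicit a uniformity condition on clipping from the original setting, and show that the theorem is false without it.

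## 1. Introduction

A slice-level scheduler divides spectrum among groups of users according to a weight vector. Song, de Veciana and Shakkottai [1] learn this vector with *Cycle-Based HOO with Clipping* (CHOOC). The algorithm tries one weight per queueing cycle, cuts off long cycles, and ranks regions of weights by observed reward per slot.

Their regret analysis follows that of Hierarchical Optimistic Optimization (HOO) [2]. It shows that optimal nodes are rarely underestimated and that suboptimal nodes are rarely overestimated, and then converts these facts into visit counts. The second fact is the harder one. The estimate is a ratio of random sums, and a suboptimal node may mix stable and unstable weights. We show that this step is unnecessary. The contributions are as follows.

**1. A First-Moment Bound for Subtrees:** When the algorithm enters a node whose index is at least the optimal rate, the loss it has *actually suffered* there is at most the exploration bonus times the time spent there. For a suboptimal node, taking expectations gives "regret $\le\frac34$ regret $+$ a logarithmic term" (Lemma 2).

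**2. A Shorter Proof of the Main Theorem:** This lemma replaces the counting lemma imported from [2], both upper-deviation bounds for ratios, and the modified rate function $\tilde f$ of [1]. Lorden's inequality is also dropped. No result of [1] or [2] is invoked.

**3. A Uniformity Condition:** Section 3.2 of [1] bounds the expected number of clippings of every light-tailed weight by a constant. We take one constant for all such weights and list this among the hypotheses. Appendix A shows that the theorem fails otherwise.

### 1.1. Related work

**Tree Bandits and Reward Rates.** The only earlier proof of the theorem that we know is that of [1]. We compare with the argument in its Section 3, not having seen its supplementary file. Two parts of our proof are inherited and reproved here. Lemma 1 is in substance Lemma 1 of [1] combined with the monotonicity of B-values from [2], and a similar ratio estimate appears in [3]. Cutting the tree at a balancing depth is the method of [2]. The near-optimality dimension used here comes from [4].

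**Proof Techniques.** Replacing a ratio by "optimal rate $\times$ time $-$ reward" is classical in fractional programming [5] and renewal optimization [6]. Inspecting an index at its last selection is familiar from the zooming algorithm [7] and regret balancing [8], where it is combined with confidence bounds for the arm in question. Bounding regret by a fraction of itself is the self-bounding technique, as used in [9]. Our contribution is to combine these ideas so that suboptimal nodes need no deviation bound.

### 1.2. Notation

We write $x^+=\max(x,0)$ and $\mathbb 1$ for an indicator. The symbol $\mathbb E_n$ denotes expectation given all cycles before the $n$th and the node selected for the $n$th.

## 2. System model

We recall the parts of the model of [1] that enter the analysis.

### 2.1. Cycles, clipping and regret

Weights lie in a compact simplex $\mathcal W$. A cycle run with weight $w$ has length $C^{(w)}\in\{1,2,\dots,\infty\}$ and pays non-negative slot rewards with total $U^{(w)}$. Given the past, each cycle is a fresh draw from the law attached to its weight.

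Under a threshold $l\ge1$, a cycle is stopped after $l$ slots. A non-integer $l$ may be rounded either way. The observed length and reward satisfy

$$1\le \hat C^{(w,l)}\le\min(C^{(w)},l+1),\qquad 0\le\hat U^{(w,l)}\le U^{(w)},$$

and they equal $C^{(w)}$ and $U^{(w)}$ when $C^{(w)}\le l$.

Let $f(w)$ be the long-run reward per slot when $w$ is used throughout without clipping. Then $f(w)=\mathbb E U^{(w)}/\mathbb E C^{(w)}$ when these means are finite. The maximizer $w^*$ is unique, and $f^*=f(w^*)$. If $\mathsf{Rew}_\pi[\tau]$ is the reward of policy $\pi$ in the first $\tau$ slots and $\pi^*$ uses $w^*$ without clipping, the regret is

$$\mathsf{Reg}_\pi[\tau]=\mathbb E\,\mathsf{Rew}_{\pi^*}[\tau]-\mathbb E\,\mathsf{Rew}_\pi[\tau].$$

### 2.2. Tree-based partitioning and structural assumption

Repeated bisection of $\mathcal W$ gives an infinite binary tree. Each node $v$ carries a closed simplex $\mathcal P_v$, its *cell*, which is the union of the cells of its children. As in [1], exactly one node $v_h^*$ of each depth $h$ contains $w^*$. Put $\Delta_v=f^*-\sup_{\mathcal P_v}f$.

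**Assumption 1** (*Smoothness*; Assumption 2 of [1])**.** The parameters $\nu>0$ and $\rho\in(0,1)$ have the following property. If $v$ has depth $h$ and $\Delta_v\le c\nu\rho^h$ with $c\ge0$, then $f>f^*-\max(2c,c+1)\nu\rho^h$ on $\mathcal P_v$.

**Definition 1.** A node $v$ of depth $h$ is *near-optimal* if $\Delta_v\le2\nu\rho^h$. Let $\mathcal N_h$ be the number of such nodes. The near-optimality dimension $d(\nu,\rho)$ is the infimum of the $d\ge0$ for which some constant $\mathsf C$ satisfies

$$\mathcal N_h\le \mathsf C\rho^{-dh}\quad\text{for all }h\ge0.\tag{1}$$

### 2.3. Sub-exponential variables

A variable $Y$ is $(\xi^2,\alpha)$-*sub-exponential* if $\mathbb E e^{s(Y-\mathbb EY)}\le e^{s^2\xi^2/2}$ for $|s|\le1/\alpha$. We need the standard martingale tail bound for such variables.

Let $I_t\in\{0,1\}$ be determined before cycle $t$ is run, with $\sum_{t\le n}I_t\le k$. Let $Y_t$ be determined by cycle $t$ and conditionally $(\xi^2,\alpha)$-sub-exponential whenever $I_t=1$. Then

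$$\mathbb P\Big(\sum_{t\le n:\,I_t=1}(Y_t-\mathbb E_tY_t)>k\epsilon\Big)\le\exp\Big(-\frac k2\min\Big\{\frac{\epsilon^2}{\xi^2},\frac\epsilon\alpha\Big\}\Big).\tag{2}$$

Indeed, $\exp\sum_tI_t\big(s(Y_t-\mathbb E_tY_t)-s^2\xi^2/2\big)$ is a supermartingale, and Markov's inequality with $s=\min(\epsilon/\xi^2,1/\alpha)$ gives (2).

## 3. Algorithm and analysis

### 3.1. Hyper-parameters and algorithm

Let $\mathcal W_0$ be the set of stable weights for which $C^{(w)}$ and $U^{(w)}$ are both $(\xi^2,\alpha)$-sub-exponential. This is $\mathcal W(\boldsymbol\lambda;\xi^2,\alpha)$ in [1]. For an initial depth $z\ge1$, write $\mathcal P^*=\mathcal P_{v_z^*}$. We abbreviate $r_{\max}$ to $r$.

**Assumption 2** (*Hyper-parameters*; Assumption 3 of [1])**.** We have $\mathcal P^*\subset\mathcal W_0$, and for all $w\in\mathcal P^*$,

$$0<\mu_{\min}\le\mathbb EC^{(w)}\le\mu_{\max},\qquad \mathbb E[U^{(w)}\mid C^{(w)}]\le rC^{(w)}.$$

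In particular, $f^*\le r$.

CHOOC (Algorithm 3 of [1]) starts with all nodes of depth at least $z$ unexplored. Unexplored nodes have $B_v=\infty$. Cycle $n$ proceeds as follows.

1. Start at a depth-$z$ node of largest B-value. Move to a child of largest B-value until an unexplored node is reached. The cycle *visits* every node on this path, and the last one becomes explored.
2. Run the cycle with the centre $W_n$ of the last cell and the threshold $l_n=\beta+\kappa\log n$. Here $\beta>\max(2\mu_{\max},\mu_{\max}+\xi^2/\alpha)$ and $\kappa>4\alpha$. Observe $(\hat C_n,\hat U_n)$, the clipped version of $(C_n,U_n)$.
3. Update all explored nodes, from the leaves upward. If $v$ has depth $h$, children $v',v''$, and $k$ visits so far, set

$$V_v=\hat R_v+\nu\rho^h+\Phi(n,k),\qquad B_v=\min\big(V_v,\max(B_{v'},B_{v''})\big).\tag{3}$$

Here $\hat R_v=\sum\hat U_t/\sum\hat C_t$, with both sums over the visits to $v$. The bonus $\Phi$ is given in Section 3.3.

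By (3), B-values never decrease along the selected path, and $V_v\ge B_v$. This gives the following property.

> **Path property.** If all explored nodes of some infinite branch starting at depth $z$ have $V_v\ge y$, then so do all explored nodes on the next selected path.

To see this, note that backward induction along the branch gives $B\ge y$ at its first node. The selected path therefore also starts with $B\ge y$.

### 3.2. Clipping

**Assumption 3** (*Clipping*)**.**

(a) There is $\delta>0$ such that $\mathbb E\hat U^{(w,l)}\le(f^*-\delta)\,\mathbb E\hat C^{(w,l)}$ for all $w\notin\mathcal W_0$ and $l\ge\beta$.

(b) For $w\in\mathcal P^*$ and $l\ge\beta$, the variable $\hat U^{(w,l)}$ is $(\xi^2,\alpha)$-sub-exponential.

(c) There is a constant $C_0$ such that $\sum_n\mathbb P(C^{(w)}>l_n)\le C_0$ for all $w\in\mathcal W_0$.

**Remark 1.** Parts (a) and (b) are Assumption 4 of [1]. Part (c) is the display that precedes it there, where it is deduced from the sub-exponential tail. The tail alone gives a constant depending on $\mathbb EC^{(w)}$, so we list the uniform statement as a hypothesis. It affects only the remainder in Theorem 1, and Appendix A shows that it cannot be dropped.

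Part (c) bounds the mean cycle length on $\mathcal W_0$. For a fixed $n_0>2C_0$ it gives $\mathbb P(C^{(w)}>l_{n_0})\le\frac12$. Since $\operatorname{Var}C^{(w)}\le\xi^2$, Chebyshev's inequality then gives $\mathbb EC^{(w)}\le l_{n_0}+2\xi$.

All clipping errors are controlled by

$$e_n(w)=\mathbb E\big[C^{(w)}\mathbb 1\{C^{(w)}>l_n\}\big],$$

which is non-increasing in $n$. Clipping at $l_n$ lowers the mean length by at most $e_n(w)$. On $\mathcal P^*$, it lowers the mean reward by at most $re_n(w)$.

Let $w\in\mathcal W_0$ and $l_n\ge\mathbb EC^{(w)}+\xi^2/\alpha$. Integrating the tail bound (2) with $k=1$ gives

$$e_n(w)\le(l_n+2\alpha)\,e^{-(l_n-\mathbb EC^{(w)})/(2\alpha)}.$$

By the choice of $\beta$ and $\kappa$, it follows that

$$e_n(w)\le(l_n+2\alpha)\,e^{-\beta/(4\alpha)}\,n^{-2}\qquad(w\in\mathcal P^*,\ n\ge1).\tag{4}$$

Since the means are bounded on $\mathcal W_0$, it also follows that $b_n:=\sup_{\mathcal W_0}e_n$ is finite and $\mathcal O(n^{-2}\log n)$. Hence $b:=\sum_nb_n<\infty$.

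Define the *loss* of cycle $n$ by

$$X_n=f^*\hat C_n-\hat U_n .$$

Its conditional mean satisfies

$$\mathbb E_nX_n\ \ge\ \begin{cases}(f^*-f(W_n))\,\mathbb E_n\hat C_n-rb_n,&W_n\in\mathcal W_0,\\ \delta\,\mathbb E_n\hat C_n,&W_n\notin\mathcal W_0.\end{cases}\tag{5}$$

The first case follows from $\mathbb E_n\hat U_n\le f(W_n)\mathbb E_nC_n\le f(W_n)(\mathbb E_n\hat C_n+b_n)$. The second is Assumption 3(a). In the other direction, $\mathbb E_n\hat U_n\ge f(W_n)\mathbb E_nC_n-rb_n$ on $\mathcal P^*$, so

$$\mathbb E_nX_n\le\mu_{\max}(f^*-f(W_n))+rb_n\qquad\text{if }W_n\in\mathcal P^*.\tag{6}$$

### 3.3. Upper confidence bound

The bonus of [1] is

$$\Phi(n,k)=\frac{(1+r)\epsilon+\epsilon'}{\mu_{\min}+\epsilon},$$

where

$$\epsilon=\max\Big\{\sqrt{\frac{8\xi^2\log n}k},\ \frac{8\alpha\log n}k\Big\},\qquad \epsilon'=\frac{\pi^2}6\,r\,\frac{l_k+2\alpha+1}k\,e^{-\beta/(4\alpha)}.$$

The two-case definition of $\epsilon$ in [1] equals this maximum.

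We have $\epsilon/(\mu_{\min}+\epsilon)\le\min(1,\epsilon/\mu_{\min})$, $\min(1,x)\le\sqrt x$ and $\log k\le\sqrt k$. Hence, for $\tau\ge3$ and $n\le\tau$,

$$\Phi(n,k)\le\sqrt{A/k},\qquad A:=a\log\tau,\tag{7}$$

where

$$\sqrt a=\sqrt8\,(1+r)\max\Big\{\frac\xi{\mu_{\min}},\sqrt{\frac\alpha{\mu_{\min}}}\Big\}+\frac{2r(\beta+\kappa+2\alpha+1)}{\mu_{\min}}.$$

Call a cycle *optimistic* if every explored node on its path has $V_v\ge f^*$ when the path is selected.

**Lemma 1.** *The total number $F$ of non-optimistic cycles satisfies $\mathbb EF\le4$.*

**Proof.** Cycle 1 is optimistic. It suffices to show that cycle $n+1$ fails to be optimistic with probability at most $2/n^2$.

For $z\le h<z+n$ and $1\le k\le n$, let $I_t$ indicate that cycle $t$ is one of the first $k$ visits to $v_h^*$. Apply (2) to $Y_t=C_t$ and to $Y_t=-\hat U_t$, with $\epsilon$ as above. Each of these $2n^2$ deviation events has probability at most $n^{-4}$. Suppose none occurs.

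By the path property, we need only show that $V_v\ge f^*$ for each $v=v_h^*$ explored after $n$ cycles. Such a node has $h<z+n$. Put $\theta=f^*-\nu\rho^h\le r$. We may assume $\theta>0$, as otherwise $V_v\ge f^*$ trivially.

Let $v$ have $k$ visits, and let $m\ge\mu_{\min}$ be the average of $\mathbb E_tC_t$ over them. Assumption 1 with $c=0$ gives $\mathbb E_tU_t\ge\theta\,\mathbb E_tC_t$ at each visit. The $j$th visit has threshold at least $l_j$, so (4) gives $\sum\mathbb E_t[U_t-\hat U_t]\le k\epsilon'$. Therefore

$$\sum\hat U_t\ge k(\theta m-\epsilon'-\epsilon),\qquad\sum\hat C_t\le k(m+\epsilon).$$

As $\sum\hat U_t\ge0$, we obtain

$$\hat R_v\ge\frac{\theta m-\epsilon'-\epsilon}{m+\epsilon}=\theta-\frac{(1+\theta)\epsilon+\epsilon'}{m+\epsilon}\ge\theta-\Phi(n,k).$$

This says that $V_v\ge f^*$. □

### 3.4. Main theoretical result

**Theorem 1.** *Let Assumptions 1–3 hold, and let $(d,\mathsf C)$ satisfy (1). The regret of CHOOC satisfies*

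$$\mathsf{Reg}_\pi[\tau]\le C^{\mathsf{Reg}}\,\mathsf C^{\frac1{d+2}}\,\tau^{\frac{d+1}{d+2}}(\log\tau)^{\frac1{d+2}}+\mathcal O(\log^2\tau),$$

*where*

$$C^{\mathsf{Reg}}=4\nu\mu_{\max}+\frac K{1-\rho},\qquad K=47r(\beta+\kappa+1)+\frac{16\mu_{\max}a}{\nu\rho}.$$

**Remark 2.** Theorem 1 of [1] is the case $(d,\mathsf C)=(d(\nu,\rho),\mathrm C(\nu,\rho))$, with the larger remainder $\mathcal O(\log^4\tau)$. That notation presupposes that the infimum in Definition 1 is attained, which our statement does not. The constant $C^{\mathsf{Reg}}$ is universal in the sense that it depends only on the hyper-parameters. (The derivation in [1] likewise carries the factor $\mu_{\max}$.) The constant in the remainder depends on the instance.

Put $L=l_\tau+1$. The remainder absorbs finitely many horizons, so we assume $\tau\ge3$ and $b\le L<\tau$. Every cycle $n\le\tau$ has $\hat C_n\le L$ and $X_n\le rL$.

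Let $N$ be the first $n$ with $\hat C_1+\dots+\hat C_n>\tau-L$. Then $N\le\tau$, and cycle $N$ ends by slot $\tau$. Define the regret of the subtree at $v$ as

$$G(v)=\mathbb E\sum_{n\le N}X_n\,\mathbb 1\{\text{cycle }n\text{ visits }v\}.$$

It is finite by (5) and $X_n\le rL$. Whether $n\le N$, and whether cycle $n$ is the $j$th visit to $v$, are both known before cycle $n$ is run. In expectations of such sums we may therefore replace $X_n$ and $\hat C_n$ by their conditional means.

The next lemma is the key step.

**Lemma 2.** *Let $v$ have depth $h\ge z$, and put $\eta=\nu\rho^h$. Suppose that every cycle $n\le\tau$ visiting $v$ satisfies*

$$\mathbb E_nX_n\ge2\eta\,\mathbb E_n\hat C_n-rb_n\qquad\text{and}\qquad\mathbb E_n\hat C_n\le m$$

*for a constant $m$. Then $G(v)\le8mA/\eta+23rL$.*

**Proof.** Let $n_1<\dots<n_J$ be the visits to $v$ up to cycle $N$. Let $n_{k+1}$ be the last optimistic one, with $k=0$ if there is none.

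If $k\ge1$, then at the start of cycle $n_{k+1}$ the node had $k$ visits and $V_v\ge f^*$. By (3) and (7), with $\hat R_v$ evaluated at that moment,

$$\sum_{j\le k}X_{n_j}=(f^*-\hat R_v)\sum_{j\le k}\hat C_{n_j}\le\big(\eta+\sqrt{A/k}\big)\sum_{j\le k}\hat C_{n_j}.$$

At most $1+F$ visits remain, and each loses at most $rL$. So on every sample path,

$$\sum_{j\le J}X_{n_j}\le\sum_{j\le J}\big(\eta+\sqrt{A/j}\big)\hat C_{n_j}+rL(1+F).\tag{8}$$

Now $\eta+\sqrt{A/j}\le\frac32\eta+(\sqrt{A/j}-\frac\eta2)^+$, and

$$\sum_{j\ge1}\Big(\sqrt{A/j}-\frac\eta2\Big)^+\le\int_0^{4A/\eta^2}\Big(\sqrt{A/x}-\frac\eta2\Big)dx=\frac{2A}\eta.$$

The hypothesis gives $\frac32\eta\,\mathbb E_n\hat C_n\le\frac34(\mathbb E_nX_n+rb_n)$ at each visit. Taking expectations in (8) and using Lemma 1,

$$G(v)\le\tfrac34\big(G(v)+rb\big)+\frac{2mA}\eta+5rL.$$

Rearranging and using $b\le L$ proves the claim. □

**Proof of Theorem 1.**

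*Step 1: From slots to cycles.* Under $\pi^*$, let $N^*\le\tau$ be the cycle containing slot $\tau$. Its length is at most $l_\tau+\sum_nC_n\mathbb 1\{C_n>l_n\}$, which has mean at most $l_\tau+b\le2L$. By Wald's identity,

$$\mathbb E\,\mathsf{Rew}_{\pi^*}[\tau]\le\mathbb E\sum_{n\le N^*}U_n=f^*\,\mathbb E\sum_{n\le N^*}C_n\le f^*(\tau+2L).$$

Under CHOOC, $\mathsf{Rew}_\pi[\tau]\ge\sum_{n\le N}\hat U_n$ and $\tau\le L+\sum_{n\le N}\hat C_n$. Hence

$$\mathsf{Reg}_\pi[\tau]\le3rL+\sum_{v\text{ of depth }z}G(v).\tag{9}$$

At most one path ends at any given node. So a node $v$ with children $v',v''$ satisfies

$$G(v)\le rL+G(v')+G(v'').\tag{10}$$

*Step 2: The subtrees not containing $w^*$.* These contain only finitely many near-optimal nodes. Otherwise, since the parent of a near-optimal node is near-optimal, König's lemma would give an infinite branch of them. Its nested compact cells share a point $w$. Assumption 1 with $c=2$ gives $f(w)\ge f^*-4\nu\rho^h$ for all $h$. Thus $w=w^*$, a contradiction.

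Choose $h_0\ge z$, independent of $\tau$, deeper than all these nodes and with $2\nu\rho^{h_0}\le\delta$. By (5), Lemma 2 applies with $m=L$ to every depth-$h_0$ node of these subtrees. Iterating (10) down to depth $h_0$ bounds their contribution to (9) by

$$2^{h_0}\Big(\frac{8LA}{\nu\rho^{h_0}}+24rL\Big)=\mathcal O(\log^2\tau).$$

*Step 3: The subtree containing $w^*$.* All weights here lie in $\mathcal P^*$. Fix $H\ge z$. Starting from $v_z^*$, apply (10) repeatedly to every near-optimal node of depth less than $H$.

By (5), Lemma 2 applies with $m=\mu_{\max}$ to each child that is not near-optimal. An expanded node of depth $h$, together with such children, therefore contributes at most

$$rL+2\Big(\frac{8\mu_{\max}A}{\nu\rho^{h+1}}+23rL\Big)\le K\rho^{-h}\log\tau.$$

The only terms left belong to near-optimal nodes of depth $H$. On their cells $f>f^*-4\nu\rho^H$, and together they receive at most $\tau$ visits. By (6) and (1),

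$$G(v_z^*)\le4\nu\mu_{\max}\rho^H\tau+rb+K\mathsf C\log\tau\sum_{h=z}^{H-1}\rho^{-(d+1)h}.$$

Put $x=(\mathsf C\log\tau/\tau)^{1/(d+2)}$, and let $H\ge z$ be the least integer with $\rho^H\le x$. Every index in the sum has $\rho^h>x$, so the sum is at most $x^{-(d+1)}/(1-\rho)$. Since $\mathsf C\log\tau=\tau x^{d+2}$, we get

$$G(v_z^*)\le C^{\mathsf{Reg}}\,\tau x+rb.$$

Substituting this and Step 2 into (9) proves the theorem. □

## 4. Conclusion

The regret bound for CHOOC needs concentration only along the optimal branch. Elsewhere, the selection rule itself limits the realized loss through (8), and first moments suffice. Stable and unstable weights are then covered by one lemma, and the remainder drops from $\log^4\tau$ to $\log^2\tau$.

## Appendix A. Assumption 3(c) cannot be dropped

This appendix is not used in the proof of Theorem 1.

**Proposition 1.** *There is an instance of the cycle model that satisfies Assumptions 1, 2, 3(a) and 3(b), and (1) with $d=0$, for which $\mathsf{Reg}_\pi[\tau]=\Omega(\tau^{3/4})$. Its cycles are finite and deterministic, and its slot rewards lie in $[0,2]$.*

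**Proof.** *The instance.* Take $\mathcal W=[0,1]$ with dyadic cells, $z=1$, $\nu=2$, $\rho=2^{-1/8}$ and $\mu_{\min}=\mu_{\max}=r=1$. Fix any admissible $\xi,\alpha,\beta,\kappa$ and a deterministic tie-breaking rule. Let $\bar l_n$ be the rounded threshold, and put

$$g(w)=1-\tfrac12|w-\tfrac23|^{1/8},\qquad y_n=(5n)^{-1/4}.$$

Distinct cells have distinct centres, so no weight is selected twice. We can therefore define the instance by running the algorithm.

- If cycle $n$ selects $w<\frac12$, give $w$ a cycle of length $2\bar l_n$. Its first $\bar l_n$ slots pay $1-y_n$ each, and the others pay $2g(w)-1+y_n$ each.
- Give every other weight a cycle of length 1 and reward $g(w)$.

This defines a fixed deterministic instance with $f=g$, $f^*=1$ and $\mathcal W_0=\mathcal W$. Assumptions 2, 3(a) and 3(b) are immediate. Assumption 1 holds because $f$ varies by at most $\rho^h/2$ on a depth-$h$ cell. Near-optimal cells of depth $h$ are within distance $8^82^{-h}$ of $\frac23$, so (1) holds with $d=0$.

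*A branch with large indices.* Call a node of depth $h\ge1$ *early* if it is visited in some cycle $t\le2^{h/2}/5$. The early cells have total length at most $\sum_{h\ge1}2^{-h/2}/5<\frac12$. Hence some infinite branch in the left half has no early node.

A visit in cycle $t$ to the depth-$h$ node $v$ of this branch has $y_t<\rho^h$. If $v$ is explored after $n$ cycles, then $\hat R_v\ge1-\rho^h$, and so $V_v\ge1+\rho^h\ge1+y_n$.

Fix $\tau$ and put $y=y_\tau$. By the path property, every explored node on the path of a cycle $n\le\tau$ has $V_v\ge1+y$.

*Few slots earn a high reward.* Let $H$ be the least integer with $\nu\rho^H\le y/2$. In the right half $\hat R_v\le1$, so a depth-$H$ node there is revisited only when $\Phi\ge y/2$. By (7), it receives at most $1+4A/y^2$ visits in the first $\tau$ cycles.

The interval $\{f>1-y\}$ has length $\mathcal O(y^8)=\mathcal O(2^{-H})$, so it meets $\mathcal O(1)$ cells of each depth up to $H$. Thus only $\mathcal O(H+A/y^2)=\mathcal O(\sqrt\tau\log\tau)$ right-half cycles, of one slot each, use a weight in this interval.

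Every other slot up to time $\tau$ pays at most $1-y$, whereas $\pi^*$ earns 1 per slot. Therefore

$$\mathsf{Reg}_\pi[\tau]\ge y\big(\tau-\mathcal O(\sqrt\tau\log\tau)\big)=\Omega(\tau^{3/4}).\qquad\square$$

The example is artificial. It concerns what the stated assumptions imply, and says nothing against the schedulers simulated in [1].
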